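# Hardness and Tractability of Equilibria in Symmetric State-Dependent Network Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric state-dependent network dynamics with strictly convex private costs and convex measurements converge, because they perform block coordinate descent on a Lagrangian whose dual variables are the edges. We ask whether their equilibria can be computed. We study scalar agents on a social graph, each attached to a private prejudice, where two adjacent agents interact if their states differ by at most a symmetric threshold. We show that finding an equilibrium is PLS-complete, even when every agent has unit stubbornness. In that case, with prejudices in $[0,1]$, it is PLS-hard even to locate an equilibrium of $n$ agents to within $n^{-c}$, for any fixed $c>0$. In contrast, when all thresholds are equal, we compute an exact equilibrium in polynomial time for every social graph and arbitrary positive stubbornness. The algorithm extends to polynomially bounded thresholds that lie within $1/(2n)$ of odd integers. The parity condition cannot be dropped: with arbitrary stubbornness, the problem is PLS-complete for thresholds within $2^{-n}$ of integers in $\{1,\ldots,n\}$.

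## I. Introduction

In many multiagent systems, the states of the agents decide which links exist, and the links decide how the states move. A stability theorem for such a system guarantees that it settles. One usually also wants to know where it can settle and how long that takes. Two examples follow.

*– Opinion formation:* An individual balances a private conviction [4], [5] against the opinions of her acquaintances, and ignores those who disagree with her too much [3]. An equilibrium is a pattern of opinions and active relationships that sustain each other.

*– Estimation with outlier rejection:* Nodes smooth their measurements over a graph and discard links across which the discrepancy is large. The same equations appear as the weak membrane model of image reconstruction [6].

Etesami [1] placed such systems in an optimization framework, and listed efficient algorithms for obtaining or approximating equilibria among the challenges of the area. In the case of that framework where the states and the network minimize a common Lagrangian, stability is settled, but the computational question was left open. We answer it for the basic quadratic model.

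### A. Related Work

Our starting point is the following result, which builds on [2].

**Theorem 1** ([1, Theorem 3]). *Let $f_i$ be strictly convex and let $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$ be convex. Suppose that all these functions are twice differentiable, attain their minima, and have second partial derivatives bounded by $m$. Let $N_i(\boldsymbol x)=\{j\ne i: g_{ij}(x_i,x_j)\le 0\}$. Then the dynamics*
$$x_i^{k+1}=x_i^k-\frac{f_i'(x_i^k)+\sum_{j\in N_i(\boldsymbol x^k)}\frac{\partial}{\partial x_i}g_{ij}(x_i^k,x_j^k)}{2m(|N_i(\boldsymbol x^k)|+1)}\tag{1}$$
*converge, and $\sum_i f_i+\frac12\sum_{i\neq j}\min\{g_{ij},0\}$ decreases by at least $m\|\boldsymbol x^{k+1}-\boldsymbol x^k\|^2$ at step $k$.*

Polynomial time bounds are known when there are no prejudices. The homogeneous Hegselmann–Krause (HK) model freezes in $O(n^3)$ steps on the line [7], this order is attained [8], and the time is polynomial in every dimension [7], [9]. HK dynamics on a social graph are studied in [10], [11], and related coevolutionary games in [12]. Without prejudices the equilibrium problem is trivial, since any consensus is an equilibrium. Without symmetry, HK dynamics need not converge [13], and general influence systems can simulate Turing machines [14].

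The class PLS [15] contains the search problems whose solutions are local optima of an efficiently computable objective. Its complete problems include locally maximal cuts [17] and clustering under single-point moves [18]. A polynomial algorithm for one of them would solve all of PLS. Finding KKT points of a quadratic function on a box is complete for the subclass $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [19]. Finding stationary points of smooth functions on unbounded domains is PLS-complete [21].

These results do not apply directly to our model. Each link pulls its endpoints together and so reinforces its own existence. An equilibrium can therefore be far from optimal under single-link changes, and the finely balanced comparisons of the classical reductions are lost. To our knowledge, neither a hardness result nor a polynomial algorithm for arbitrary stubbornness was known.

We borrow several techniques. Geometrically decreasing weights and variables that gate other terms go back to Krentel [16] (see also [20]). Squared penalties that transmit gradients are used in [19]. Viewing PLS as a binary search with witnesses is in the spirit of [22]. Alternating local and global moves among agents of comparable scale appears in [24].

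### B. Contributions and Organization

Section II defines the model, in which states are scalar and the social graph is part of the input. We prove the following.

| Stubbornness | Thresholds | Finding an equilibrium |
|---|---|---|
| arbitrary | all equal, or polynomially bounded and within $1/(2n)$ of odd integers | polynomial time (Theorem 2) |
| all equal to $1$ | arbitrary, or even odd integers written in binary | PLS-complete (Theorem 3(a), Remark 1) |
| arbitrary | within $2^{-n}$ of integers in $[n]$ | PLS-complete (Theorem 3(b)) |

Thus neither the size condition nor the parity condition in the first row can be removed, unless all of PLS is solvable in polynomial time. The unit-stubbornness instances satisfy Theorem 1 with $m=1$. Under the same complexity assumption, the dynamics (1) therefore admit no polynomial convergence time bound (Corollary 1).

Section III gives the algorithm. Section IV encodes any PLS problem in a Lagrangian that tolerates errors at every scale. Section V realizes this Lagrangian by networks of agents, and Section VI concludes.

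### C. Notation

We write $[n]=\{1,\ldots,n\}$ and use bold symbols for vectors. All inputs are rational numbers written in binary. The notation $O(\cdot)$ hides absolute constants only. Symbols introduced within a proof are local to it.

## II. Problem Formulation

There are $n\ge2$ agents. Agent $i$ has a state $x_i\in\mathbb R$, a *prejudice* $s_i$, and a *stubbornness* $a_i>0$. A simple undirected *social graph* $P$ lists the pairs that may interact, and each $e=\{i,j\}\in P$ has a *threshold* $\epsilon_e>0$. Let $\Delta_e(\boldsymbol x)=|x_i-x_j|$. For a network $G\subseteq P$, define
$$L(\boldsymbol x,G)=\sum_i a_i(x_i-s_i)^2+\sum_{e\in G}\big(\Delta_e(\boldsymbol x)^2-\epsilon_e^2\big),\qquad V(G)=\min_{\boldsymbol x}L(\boldsymbol x,G).$$
This is twice the Lagrangian of [1] for $f_i=\frac{a_i}{2}(x_i-s_i)^2$ and $g_{ij}=\frac12(\Delta_e^2-\epsilon_e^2)$, with $g_{ij}\equiv1$ outside $P$. The minimizer $\boldsymbol x^G$ is the unique solution of
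$$a_i(s_i-x_i)+\sum_{j:\{i,j\}\in G}(x_j-x_i)=0,\qquad i\in[n].\tag{2}$$
We call the summands in (2) the *forces* on agent $i$. By the maximum principle, all coordinates of $\boldsymbol x^G$ lie between the smallest and the largest prejudice.

**Definition 1.** A network $G$, together with its state $\boldsymbol x^G$, is an *equilibrium* if $G=\{e\in P:\Delta_e(\boldsymbol x^G)\le\epsilon_e\}$. A pair that belongs to exactly one of these two sets is *inconsistent*. The network is a *weak equilibrium* if $\Delta_e(\boldsymbol x^G)\le\epsilon_e$ for $e\in G$ and $\Delta_e(\boldsymbol x^G)\ge\epsilon_e$ for $e\in P\setminus G$.

The equilibrium states are exactly the fixed points of (1). Our algorithm finds equilibria, and our hardness results hold even for weak equilibria.

**Example 1.** Take two adjacent agents with unit stubbornness, threshold $1$, and prejudices $0$ and $d>0$. The empty network is an equilibrium if $d>1$, and the single edge is an equilibrium if $d\le3$. This overlap is the self-reinforcement mentioned above.

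**Lemma 1.** *If $e=\{i,j\}$ is inconsistent for $G$, then adding or deleting $e$ lowers $V$ by at least*
$$\max\Big\{\big|\Delta_e(\boldsymbol x^G)^2-\epsilon_e^2\big|,\ \frac{\epsilon_e^2}{a_i+n}\Big\}.$$
*Hence an equilibrium exists, and finding one belongs to PLS.*

*Proof.* Let $\Delta=\Delta_e(\boldsymbol x^G)$. Switching $e$ with the state fixed lowers $L$ by $|\Delta^2-\epsilon_e^2|$. Afterwards, $L$ is a quadratic in $x_i$ with slope $\pm2\Delta$ and leading coefficient at most $a_i+n$. Moving $x_i$ therefore gains at least another $\Delta^2/(a_i+n)$. The two gains sum to at least $\epsilon_e^2/(a_i+n)$. Finally, $V(G)$ and the inconsistent pairs are computable in polynomial time. ∎

## III. Equilibrium Computation Using Minimum Cuts

Lemma 1 guarantees little progress when both endpoints of a pair are very stubborn. We handle all such pairs at once by a minimum cut.

**Theorem 2.** *Suppose that every threshold lies within $1/(2n)$ of an odd integer and is at most $E$, where $E\ge1$. Then an exact equilibrium can be computed in time polynomial in $E$ and the input size, for arbitrary $P$, $\boldsymbol s$, and $\boldsymbol a>0$. In particular, this takes polynomial time if the largest threshold is at most $1+1/n$ times the smallest.*

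*Proof.* The last claim follows by rescaling the prejudices and thresholds so that the midpoint of the range of thresholds is $1$.

Note that $\epsilon_e\ge3/4$ for all $e$. Let $a^*=100n^4E^2$, and call agent $i$ *stiff* if $a_i\ge a^*$. Call $e\in P$ *critical* if both of its endpoints are stiff and $|\Delta_e(\boldsymbol s)-\epsilon_e|\le1/(4n)$. Let $C$ be the set of critical pairs.

The graph $C$ is bipartite. Indeed, along a cycle of $C$ the differences of the prejudices sum to zero, and each is within $3/(4n)$ of an odd integer. These odd integers must then sum to zero, so the cycle has even length.

Start from $G=\emptyset$, for which $V(G)=0$. We describe one round, applied to a network with $V(G)\le0$. Put $F=G\setminus C$.

*Step 1: Bounds.* Suppose that $V(G')\le n^2E^2/2$. Then $\Delta_e(\boldsymbol x^{G'})\le nE$ for every $e\in G'$, and (2) gives $|x_i^{G'}-s_i|\le n^2E/a_i$. Consequently, at $\boldsymbol x^{G'}$:

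- a critical pair has $|\Delta_e-\epsilon_e|\le1/(2n)$, and so $\Delta_e\in[1/2,5E/4]$;
- a noncritical pair of stiff agents has $|\Delta_e-\epsilon_e|\ge1/(8n)$.

These bounds apply to $G$. They also apply to $F\cup K$ for every $K\subseteq C$, because $V(F\cup K)\le L(\boldsymbol x^G,F\cup K)\le |C|E\le n^2E^2/2$.

*Step 2: A surrogate objective.* For $e\in C$, let $\boldsymbol b_e$ have entry $+1$ at the endpoint with the larger prejudice, entry $-1$ at the other endpoint, and zeros elsewhere. Let $d_e=\boldsymbol b_e^T\boldsymbol x^F\in[1/2,5E/4]$. For $K\subseteq C$, define
$$\boldsymbol p=\sum_{e\in K}d_e\boldsymbol b_e,\qquad q_i=\frac{p_i}{a_i},\qquad h(K)=\sum_{e\in K}(d_e^2-\epsilon_e^2)-\boldsymbol p^T\boldsymbol q .$$
Then $|p_i|\le2nE$. Since $\boldsymbol p$ is supported on stiff agents, $\|\boldsymbol q\|_\infty\le2nE/a^*$.

Let $\mathcal D$ be the Laplacian of $F\cup K$ and let $M=\mathrm{diag}(\boldsymbol a)+\mathcal D$. Expanding $L$ around $\boldsymbol x^F$ gives
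$$\boldsymbol x^{F\cup K}=\boldsymbol x^F-M^{-1}\boldsymbol p,\qquad V(F\cup K)=V(F)+\sum_{e\in K}(d_e^2-\epsilon_e^2)-\boldsymbol p^TM^{-1}\boldsymbol p .$$
We have $2\boldsymbol p^T\boldsymbol q-\boldsymbol q^TM\boldsymbol q\le\boldsymbol p^TM^{-1}\boldsymbol p\le\boldsymbol p^T\boldsymbol q$. Therefore
$$0\le V(F\cup K)-V(F)-h(K)\le\boldsymbol q^T\mathcal D\boldsymbol q\le\frac{8n^4E^2}{(a^*)^2}=\frac{0.08}{a^*}.\tag{3}$$

*Step 3: Minimizing the surrogate.* Let $\chi:[n]\to\{\pm1\}$ be a proper coloring of $C$. The sign $\tau_e=\chi(i)(\boldsymbol b_e)_i$ is the same for both endpoints $i$ of $e$. If $\lambda_e$ is the indicator of $e\in K$, then $p_i=\chi(i)\sum_{e\ni i}d_e\tau_e\lambda_e$.

Replace $\lambda_e$ by $1-\lambda_e$ whenever $\tau_e=-1$. Now $h$ is a quadratic polynomial in binary variables in which every product of two distinct variables has a nonpositive coefficient. Such a polynomial is minimized by one minimum cut computation [23]. From here on, let $K$ be a minimizer. By (3),
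$$V(F\cup K)\le V(G)+0.08/a^*.$$

*Step 4: No critical pair is inconsistent for $F\cup K$.* Let $\boldsymbol w=-M^{-1}\boldsymbol p$. The maximum principle gives $\|\boldsymbol w\|_\infty\le\|\boldsymbol q\|_\infty$. Hence $a_i|w_i+q_i|=|(\mathcal D\boldsymbol w)_i|\le4n^2E/a^*$.

For $e=\{i,j\}\in C$, put $r=1/a_i+1/a_j\le2/a^*$, $t=\boldsymbol b_e^T\boldsymbol q$, and $\Delta=\Delta_e(\boldsymbol x^{F\cup K})$. Then $|t|\le2nEr$ and $|\Delta-(d_e-t)|\le4n^2Er/a^*$. With $\theta=d_e^2-\epsilon_e^2-2d_et$, it follows that
$$|\Delta^2-\epsilon_e^2-\theta|\le t^2+4E\cdot\frac{4n^2Er}{a^*}\le\frac{24n^2E^2r}{a^*}<d_e^2r .$$
If $e\notin K$, adding it changes $h$ by $\theta-d_e^2r\ge0$, so $\Delta>\epsilon_e$. If $e\in K$, deleting it changes $h$ by $-\theta-d_e^2r\ge0$, so $\Delta<\epsilon_e$.

*Step 5: Progress.* If $F\cup K$ is an equilibrium, stop. Otherwise, switch one inconsistent pair, which is noncritical by Step 4. This lowers $V$ by at least $1/(4a^*)$. To see this, use the second bound of Lemma 1 if an endpoint is not stiff, and use the first bound together with Step 1 otherwise.

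The round therefore lowers $V$ by at least $1/(6a^*)$. Since $V\ge-n^2E^2/2$, there are $O(n^6E^4)$ rounds. Each round is computed from the input and the current network alone, so all numbers have polynomial length. ∎

## IV. Encoding Local Search in a Layered Lagrangian

We reduce from the following standard problem.

> ITER: The input is a Boolean circuit $S:\{0,1\}^q\to\{0,1\}^q$ such that $\mathcal U=\{u:S(u)>u\}$ contains $0^q$, where strings are ordered lexicographically. Find $u\in\mathcal U$ with $S(u)\notin\mathcal U$.

Every problem in PLS reduces to ITER. Encode each feasible point with its objective value, made positive and to be maximized, in the leading bits. Let $S$ map $0^q$ to the initial point, map each improvable point to a better neighbor, and fix every other string. If $u$ solves ITER, then $S(u)$ is a local optimum.

From now on, "polynomial" refers to the size of the ITER instance, and all constructions take polynomial time.

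**Definition 2.** A *layered Lagrangian* has variables $\boldsymbol y\in[0,1]^N$ with nonnegative integer levels $\ell(v)$, an integer ratio $\Gamma\geq 2$, and a list of terms. Term $r$ has a level $\ell(r)$ and is a polynomial $g_r$ in the variables of levels $\ell(r)$ and $\ell(r)+1$. Each term is either *fixed*, with $\lambda_r=1$, or *switching*, with $\lambda_r\in\{0,1\}$. Put
$$\mathcal L(\boldsymbol y,\boldsymbol\lambda)=\sum_r\Gamma^{\ell(r)}\lambda_rg_r(\boldsymbol y),\qquad W_v=\Gamma^{\ell(v)},\qquad\partial_v=\frac1{W_v}\frac{\partial\mathcal L}{\partial y_v}.$$
The pair $(\boldsymbol y,\boldsymbol\lambda)$ is *$\delta$-stationary* if the following hold.

1. For every switching term, $\lambda_r=1$ implies $g_r\le\delta$, and $\lambda_r=0$ implies $g_r\ge-\delta$.
2. For every variable, $y_v>0$ implies $\partial_v\le\delta$, and $y_v<1$ implies $\partial_v\ge-\delta$.

The Lagrangian is *polynomially bounded* if its terms have degree at most four, and $\Gamma$, the numbers of variables, terms and levels, and the absolute values of the coefficients of the $g_r$ are all polynomial.

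The tolerance for each variable is relative to its own weight $W_v$. A variable of high level is thus insensitive to anything that happens many levels below it. The next construction passes information upward regardless, by sending a checkable certificate one level at a time.

**Lemma 2.** *One can construct a polynomially bounded layered Lagrangian with quadratic terms and with $\Gamma$ a perfect square, a tolerance $\delta$ with $1/\delta$ polynomial, and $q$ output variables of the highest level, with the following property. At every $\delta$-stationary pair, the outputs are within $1/5$ of the bits of a solution of ITER.*

*Proof.* *Certificates.* For $p\in[q]$ and $b\in\{0,1\}^q$, let $\Pi_p(u,b)$ be the statement that $u\in\mathcal U$ and $u$ begins with $b_1\cdots b_{p-1}1$. Let $\Pi_{q+1}(u)$ be the statement that $u$ solves ITER. Evaluate each $\Pi_p$ by a circuit of NAND gates.

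For bits $\alpha,\beta,\gamma$, we have $\gamma=\mathrm{NAND}(\alpha,\beta)$ exactly when $\alpha+\beta+2\gamma-2\in\{0,1\}$. This is a linear equation with one slack bit. The *transcript* of $u$ lists $u$, the gate values, and the slack bits, padded to a common length $m$.

For $w\in[0,1]^m$, let $Q_p(w,b)$ be $\sum_jw_j(1-w_j)$ plus the squared residuals of the gate equations and of the equation saying that the output is $1$. It involves $b$ only through $b_1,\ldots,b_{p-1}$, and $Q_{q+1}$ does not involve $b$. If $\Pi_p$ holds for $u$, then $Q_p$ vanishes on its transcript.

For Boolean $b$, call $w$ *valid* if $Q_p(w,b)\le1/10$. A valid $w$ is within $1/5$ of its rounding in the $l_1$-norm. Each residual at the rounded vector is an integer of absolute value at most $\sqrt{1/10}+2/5<1$. So $Q_p$ vanishes at the rounded vector, and its first $q$ bits satisfy $\Pi_p$.

*Flags.* Let $g$ be a polynomial in variables of level $k+1$. A *flag* of level $k$ with *test* $g$ is a variable $z$ of level $k$ together with two terms of level $k$: the fixed term $\nu z/10$ and the switching term $\nu\big(g+(1-z)/5\big)$. The constant $\nu\in(0,1]$ is chosen below. We will show that
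$$z\in\{0,1\},\qquad z=1\Rightarrow g<\tfrac14,\qquad z=0\Rightarrow g>-\tfrac14 .\tag{4}$$
The test $\frac12-\alpha$ then copies a flag $\alpha$ one level down, and the test $\alpha+\beta-\frac32$ computes a NAND gate.

*The circuit.* Consider the following computation on inputs $b,u^1,\ldots,u^q\in\{0,1\}^q$. Set $u=u^p$ for the largest $p$ with $b_p=1$, and set $u=0^q$ if there is no such $p$. For $p\le q$, output the transcript $\hat w_p$ of $S(u)$ for $\Pi_p(\cdot,b)$. Also output the transcript $\hat w_{q+1}$ of $u$ for $\Pi_{q+1}$. Implement this by a layered circuit of flags of polynomial depth $d$, with inputs at level $d+1$ and outputs at level $1$.

*Ladders.* Let $T_p=d+2+2(q-p)$ for $p\le q$, and let $T_{q+1}=T_1$. Ladder $p$ has a register $w^k\in[0,1]^m$ at each level $k=0,\ldots,T_p$. Put $\eta=1/(2m)$ and
$$\rho(w',w)=\sum_j\big(w'_j(1-w_j)+(1-w'_j)w_j\big)\in[0,m].$$
The ladder has the fixed term $\eta\rho(w^0,\hat w_p)$ of level $0$. At each level $k$, it has the switching term
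$$20\,Q_p(w^k,b)-1+\eta\,\rho(w^{k+1},w^k),\tag{5}$$
with the last summand omitted for $k=T_p$. We say that $w^k$ is *on* if this term has $\lambda=1$, and *off* otherwise.

For $p\le q$, the top register is read by flags of level $T_p-1$. The flag $b_p$ has test $20Q_p(w^{T_p},b)-\frac32$, and the $j$th bit of $u^p$ has test $\frac12-w^{T_p}_j$. These flags are copied to all lower positive levels and supply the inputs of the circuit. A term of level $k$ that involves $b_1,\ldots,b_{p-1}$ uses their copies at level $k+1$. These copies exist because $T_{p-1}=T_p+2$.

The output variables are the first $q$ coordinates of the top register of ladder $q+1$.

*Parameters.* Let $B_1\ge1$ be a polynomial bound on $\sum_r|\partial g_r/\partial y_v|$ over the cube and over all $v$, computed with $\nu=1$. Set $\nu=\eta/(10B_1)$, let $\Gamma$ be the least perfect square above $20B_1/\nu$, and set $\delta=\nu/(100\Gamma)$. Fix a $\delta$-stationary pair.

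*Flags satisfy (4).* The two terms of a flag contribute $-\nu/10$ to its normalized derivative if its multiplier $\lambda$ is $1$, and $\nu/10$ otherwise. All other terms that contain the flag lie one level lower, so they contribute at most $B_1/\Gamma\le\nu/20$ in absolute value. Hence $z=\lambda$, and the first condition of Definition 2 gives (4). In particular, all copies of $b$ agree and the circuit is evaluated correctly.

*If $Q_p(\hat w_p,b)=0$, then every register of ladder $p$ is on.* First observe that a register that is on has $20Q_p\le1+\delta$, so it is valid.

Suppose that $w^0$ is off. Its normalized derivatives are $\eta(1-2\hat w_{p,j})$, which forces $w^0=\hat w_p$. Then (5) is at most $-1/2$, contradicting that $w^0$ is off.

Next suppose that $w^k$ is on and $w^{k+1}$ is off. The normalized derivative in $w_j^{k+1}$ is $\eta(1-2w_j^k)/\Gamma$, plus at most $\eta/(10\Gamma)$ in absolute value from the flags that read it. Since $|1-2w^k_j|\ge3/5$, this forces $w^{k+1}$ to equal the rounding of $w^k$. Then $Q_p(w^{k+1},b)=0$, and we reach the same contradiction.

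*The outputs solve ITER.* Let $p\le q$. By (4), if the top register of ladder $p$ is on, then $b_p=1$. Also by (4), if $b_p=1$, then that register is valid, so $u^p$ satisfies $\Pi_p$. Therefore the string $u$ selected by the circuit belongs to $\mathcal U$ and satisfies $u\ge b$.

Suppose that $S(u)\in\mathcal U$. Since $S(u)>u\ge b$, the first position $p$ at which $S(u)$ and $b$ differ has $S(u)_p=1$ and $b_p=0$. But then $Q_p(\hat w_p,b)=0$, so ladder $p$ is on and $b_p=1$. This is a contradiction.

Thus $u$ solves ITER. All registers of ladder $q+1$ are consequently on, and its top register is valid. ∎

### A. Change of Variables

We next confine all nonlinear and switching behavior to individual variables.

**Lemma 3.** *The conclusion about the outputs in Lemma 2 also holds for a layered Lagrangian, with the same $\Gamma$ and a new inverse-polynomial $\delta\le1/10$, of the following form. Each variable has at most one switching term, namely $c_v(y_v-\frac12)$ at level $\ell(v)$ with $c_v$ a positive integer, and there are no other switching terms. Moreover,*
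$$\partial_v=\psi_v(y_v)+c_v\lambda_v+\sum_{u\ne v}\frac{A_{uv}}{W_v}\,y_u,\tag{6}$$
*where $c_v=0$ if $v$ has no switching term. Here $\psi_v$ is a polynomial, $A$ is symmetric, and $A_{uv}=0$ unless $|\ell(u)-\ell(v)|\le1$. A polynomially bounded integer $B\ge\Gamma$ bounds $c_v$, $|A_{uv}|/\min\{W_u,W_v\}$, and the values of $|\psi_v|$ and $|\psi_v'|$ on $[0,1]$.*

*Proof.* We use the following substitution. Suppose that some terms have the form $\varphi_r(g_r(\boldsymbol y))$, where either $\varphi_r$ is a polynomial, or $\varphi_r(t)=\lambda_rt$ and the term is switching. Choose an integer $T$ with $|g_r|\le T-1$ on the cube. Introduce a variable $t_r\in[-T,T]$ of level $\ell(r)$, and replace the term by the two terms
$$\varphi_r(t_r)\qquad\text{and}\qquad\tfrac K2\big(t_r-g_r(\boldsymbol y)\big)^2,$$
the second of which is fixed.

Let $B_2\ge1$ bound $|\varphi_r'|$ and $|\varphi_r''|$ on $[-T,T]$, as well as $\sum_r|\partial g_r/\partial y_v|$. Take $K>B_2+1$, and consider a $\delta'$-stationary pair with $\delta'\le1$. Then $t_r$ cannot be at an endpoint, so $|\varphi_r'(t_r)+K(t_r-g_r)|\le\delta'$. It follows that
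$$|t_r-g_r|\le\frac{B_2+1}K,\qquad\big|K(g_r-t_r)-\varphi_r'(g_r)\big|\le\beta:=\delta'+\frac{B_2(B_2+1)}K .$$
The normalized derivative of each old variable thus differs from its old value by at most $B_2\beta$. The old switching conditions hold with tolerance $\beta$. So, for suitable polynomial $K$ and $1/\delta'$, every $\delta'$-stationary pair restricts to a $\delta$-stationary pair of the old Lagrangian. Writing $t_r=T(2y-1)$ returns the new variables to $[0,1]$.

Apply the substitution first to all switching terms of Lemma 2. The switching terms then have the required form, and the fixed terms have degree at most four. Expand each of their monomials by the polarization identity
$$y_1\cdots y_j=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big(\sum_i\sigma_iy_i\Big)^j,\qquad j\le4,$$
in which variables may repeat. Apply the substitution again to these powers of linear forms. Every term is now univariate or quadratic, which gives (6). ∎

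## V. Hardness of Equilibrium Computation

**Theorem 3.** *Finding an equilibrium is PLS-complete, and finding a weak equilibrium is PLS-hard, under either of the following restrictions.*

*(a) Every agent has $a_i=1$. In this case, for every fixed $c>0$, it is PLS-hard even to find a point within $l_\infty$-distance $n^{-c}$ of the state of some weak equilibrium, for prejudices in $[0,1]$.*

*(b) Every threshold lies within $2^{-n}$ of an integer in $[n]$.*

Membership in PLS is Lemma 1. For hardness, fix the Lagrangian of Lemma 3. We represent each variable $v$ by a *main agent* with state $x_v=\omega_v\xi_v$, where $\omega_v>0$ is its length scale. We measure forces on this agent in a unit $\Phi_v>0$, and put $\Lambda_v=\Phi_v/\omega_v$. Let $y_v$ be the projection of $\xi_v$ onto $[0,1]$, and let $J=1/\lceil16/\delta\rceil$.

The cross terms of (6) will be produced by groups of auxiliary agents, which we call *couplers*. Let $f_v$ be the total force that they exert on $v$, divided by $\Phi_v$. We require computable rationals $f_v^0$ and $d_v$, both bounded in absolute value by a polynomial $D_0$, such that at every weak equilibrium
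$$|f_v|\le D_0\max\{1,\|\boldsymbol\xi\|_\infty\},\tag{7}$$
$$\Big|f_v-f_v^0-d_v\xi_v+\sum_{u\ne v}\frac{A_{uv}}{W_v}\xi_u\Big|\le\frac\delta4\qquad\text{if }\|\boldsymbol\xi\|_\infty\le2 .\tag{8}$$
These bounds must follow from the equilibrium conditions of the coupler agents and their pairs alone. We first show that couplers suffice, and then construct them for (a) and (b).

### A. The Main Agents

**Lemma 4.** *Suppose that (7) and (8) hold. Let $D=\lceil10D_0+20N^2B^2/\delta\rceil$, and assume that $\Lambda_v\ge100D/(J\delta)$ for all $v$. Then one can choose the stubbornness and prejudice of each main agent, and attach polynomially many leaves to it, so that at every weak equilibrium the outputs $\xi_v$ are within $1/4$ of the bits of a solution of ITER. The leaves at $v$ have thresholds $J\Phi_v$ or $c_v\Phi_v$. The stubbornness values of $v$ and its leaves are integers bounded by a polynomial times $\Lambda_v$.*

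*Proof.* Fix $v$, drop its subscript, and let $h=J/(2D)$.

A *satellite* of strength $F\in[J,B]$ at $t\in[0,1]$ is a leaf with threshold $F\Phi$, prejudice $F\Phi+\omega t$, and stubbornness $a'=\lceil B\Lambda/h\rceil$. If its edge is absent, it sits at its prejudice. If its edge is present, (2) shows that it exerts the force $(F\Phi+\omega(t-\xi))/(1+1/a')$. Hence, at a weak equilibrium with $|\xi|\le2$:

- if the edge is absent, then $\xi\le t$;
- if the edge is present, then $\xi\ge t-h$, and the normalized force is within $4/\Lambda$ of $F$.

The function $\Psi(y)=Dy-\psi(y)$ has slope in $(0,2D)$ on $[0,1]$. For $k=1,\ldots,R:=\lfloor(\Psi(1)-\Psi(0))/J\rfloor$, attach a satellite of strength $J$ at the least multiple $t$ of $h$ with $\Psi(t)-\Psi(0)\ge kJ$. If $|\xi|\le2$, then $J$ times the number of their edges that are present is within $2J$ of $\Psi(y)-\Psi(0)$.

If $c>0$, attach one more satellite, of strength $c$ at $t=1/2$. Set $\lambda=0$ if its edge is present and $\lambda=1$ otherwise. Finally, give the main agent the stubbornness $a=\lceil(D+d)\Lambda\rceil$, and choose its prejudice so that $as/\Phi=-f^0-\psi(0)-c$.

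We claim that $X:=\|\boldsymbol\xi\|_\infty\le2$. A present edge exerts a force no larger than its threshold, so the normalized satellite forces at any main agent total at most $D+2B$. If $X\ge1$, then (2) and (7) at a main agent attaining $X$ give
$$(D-2D_0-1)X\le D+D_0+4B,$$
which proves the claim.

We may therefore use (8) and the satellite estimates in (2). The errors are at most $\delta/4$ from the couplers, $2J\le\delta/4$ from counting satellites, and $(4R+6)/\Lambda\le\delta/4$ from the satellite forces and the rounding of $a$. We obtain
$$\Big|D(\xi_v-y_v)+\psi_v(y_v)+c_v\lambda_v+\sum_{u\ne v}\frac{A_{uv}}{W_v}\xi_u\Big|\le\frac{3\delta}4 .$$
In particular, $|\xi_v-y_v|\le5NB/D$ for all $v$. Replacing each $\xi_u$ by $y_u$ in the sum costs at most $5N^2B^2/D\le\delta/4$. Thus
$$|D(\xi_v-y_v)+\partial_v|\le\delta .$$

Now $y_v>0$ implies $\xi_v\ge y_v$, and $y_v<1$ implies $\xi_v\le y_v$. This gives the second condition of Definition 2. The first holds because $c_vh\le\delta$. So $(\boldsymbol y,\boldsymbol\lambda)$ is $\delta$-stationary. The lemma follows from Lemma 3 and $5NB/D<1/20$. ∎

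### B. Networks with Unit Stubbornness

*Proof of Theorem 3(a).* Write $\Gamma=\tau^2$. Set $\omega_v=\tau^{\ell(v)}$, so that $W_v=\omega_v^2$, and set $\Phi_v=\Lambda\omega_v$. We use two polynomially bounded integers, first $H$ and then $\Lambda$.

A pair is *permanent* if its threshold is set, at the end of the construction, above the spread of the prejudices. Such a pair is present in every weak equilibrium.

Fix $u,v$ with $A_{uv}\ne0$, and put $\omega=\min\{\omega_u,\omega_v\}$. We build a repulsive coupling of fixed strength and then correct it by an attractive one.

*Repulsion.* Let $\mu=\omega/H^2$, $\gamma_u=\mu/\omega_u$, and $\gamma_v=\mu/\omega_v$. A *lever* at $t\in[-4,4]$ consists of two agents $i$ and $j$ with
$$a_i=1/\gamma_u-1,\qquad s_i=0,\qquad a_j=1/\gamma_v-1,\qquad s_j=H\omega_v/a_j .$$
The pairs $\{u,i\}$ and $\{v,j\}$ are permanent, and $\{i,j\}$ has threshold $\mu(H+t)$. Let $F=x_j-x_i$ if this last edge is present, and let $F=0$ otherwise. By (2),
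$$x_i=\mu\xi_u+\gamma_uF,\qquad x_j=\mu H+\mu\xi_v-\gamma_vF .$$
The normalized force on $u$ is $-(1-\gamma_u)\xi_u/\Lambda+\mu F/(\Lambda W_u)$. The normalized force on $v$ is an affine function of $\xi_v$ minus $\mu F/(\Lambda W_v)$.

Suppose that $\|\boldsymbol\xi\|_\infty\le2$, and let $z=\xi_v-\xi_u$. If the edge $\{i,j\}$ is absent, then $z\ge t$. If it is present, then
$$F=\frac{\mu(H+z)}{1+\gamma_u+\gamma_v}=\mu H\big(1+O(1/H)\big),\qquad z\le t+O(1/H).$$
Use $M=8\Lambda BH^3$ levers with equally spaced $t\in[-4,4]$. The fraction whose middle edge is present is $(4-z)/8+O(1/H)$. Summing over the levers gives
$$\frac\mu\Lambda\sum F=B\omega^2\big(4+\xi_u-\xi_v+O(1/H)\big).$$
Up to an affine function of $\xi_u$ and an error $O(B/H)$, the normalized force on $u$ is therefore $-B\omega^2\xi_v/W_u$. The same holds with $u$ and $v$ exchanged.

*Attraction.* An agent with stubbornness $1$ and prejudice $0$, permanently joined to $u$ and $v$, sits at $(x_u+x_v)/3$. Add
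$$\big\lfloor3\Lambda(B\omega^2-A_{uv})/(\omega_u\omega_v)\big\rfloor\le6\Lambda B$$
such agents. Up to a linear function of $\xi_u$ and an error $O(\tau/\Lambda)$, their normalized force on $u$ is $(B\omega^2-A_{uv})\xi_v/W_u$. Again the same holds with $u$ and $v$ exchanged.

*Parameters.* Summing over all pairs gives (8), with error $O(NB/H+N\tau/\Lambda)$. Since $|F|\le\mu(H+4)$ always holds, we also get (7). We can take $D_0=O(NB^2H^3)$, which does not depend on $\Lambda$. Choose $H$ to be a large constant multiple of $\lceil NB/\delta\rceil$. Then choose $\Lambda$ large enough for (8) and for Lemma 4, and apply that lemma.

Every stubbornness in this network is a polynomially bounded positive integer, because coupled variables have $\omega_u/\omega_v\in\{1/\tau,1,\tau\}$. A permanent leaf with stubbornness $1$ and prejudice $s_i$, attached to agent $i$, exerts the force $(s_i-x_i)/2$. We may thus replace $a_i$ by $1$ and attach $2(a_i-1)$ such leaves, without changing (2) at agent $i$. This proves hardness with unit stubbornness.

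For the approximation claim, note that the outputs have the largest scale $\omega^*$, and every prejudice is at most a polynomial times $\omega^*$ in absolute value. Rescale the instance affinely so that the prejudices lie in $[0,1]$. Then $1/\omega^*$ is polynomial. Add isolated agents until $n^{-c}<\omega^*/5$. Any point within $n^{-c}$ of a weak equilibrium state now reveals a solution of ITER by rounding. ∎

**Remark 1.** The state $\boldsymbol x^G$ does not depend on the thresholds. Hence there is a computable polynomial $k$ such that every nonzero value of $\Delta_e(\boldsymbol x^G)-\epsilon_e$ exceeds $2^{-k}$ in absolute value. Move each threshold to a nearest positive odd multiple of $2^{-k-1}$. Every weak equilibrium of the new instance is a weak equilibrium of the old one. After rescaling, we see that the exact problem in Theorem 3(a) remains hard with odd integer thresholds. The dependence on $E$ in Theorem 2 therefore cannot be made polylogarithmic unless PLS is solvable in polynomial time.

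### C. Networks with Bounded Thresholds

For part (b), the small scales must come from large stubbornness, and the linear forces of permanent edges then become negligible. We replace them by two groups of agents whose mutual edges switch in a pseudorandom pattern.

**Lemma 5.** *Let $p$ be a prime, and let $t_{kl}=2(kl\bmod p)/p-1$ for $k,l\in[p]$. Let $\alpha_k,\beta_l\in[-\frac12,\frac12]$. Let $e_{kl}\in\{0,1\}$ equal $1$ if $\beta_l-\alpha_k>t_{kl}$, and equal $0$ if $\beta_l-\alpha_k<t_{kl}$. Then*
$$\frac1p\sum_k\Big|\frac1p\sum_l\big(2e_{kl}-1-(\beta_l-\alpha_k)\big)\Big|=O(p^{-1/7}),$$
*and the same bound holds with the two summations exchanged.*

*Proof.* For $X,Y\subseteq[p]$ and $1\le j<p$, the Cauchy–Schwarz inequality and orthogonality of characters give
$$\Big|\sum_{(k,l)\in X\times Y}e^{2\pi\mathrm ijkl/p}\Big|\le p^{3/2}.$$
The Erdős–Turán inequality [25, Ch. 2] states that the number of $M$ points $z_\nu\in[0,1)$ that fall in an interval differs from $M$ times its length by $O\big(M/p+\sum_{1\le j<p}j^{-1}|\sum_\nu e^{2\pi\mathrm ijz_\nu}|\big)$. So, for $t\in[-1,1]$, the number of pairs in $X\times Y$ with $t_{kl}\le t$ is $\frac{1+t}2|X||Y|+O(p^{3/2}\log p)$.

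Let $\sigma=p^{-1/7}$. Group the indices $k$ by the sign of the inner sum and by the value of $\alpha_k$ to precision $\sigma$. Group the indices $l$ by the value of $\beta_l$ to the same precision. On each of the resulting $O(\sigma^{-2})$ rectangles $X\times Y$, the summands add up to $O(\sigma|X||Y|+p^{3/2}\log p)$. The total is $O(\sigma p^2+\sigma^{-2}p^{3/2}\log p)=O(p^{2-1/7})$. The second bound follows in the same way. ∎

*Proof of Theorem 3(b).* Let $H$ be a large constant multiple of $\lceil NB/\delta\rceil$. Choose a prime $p\in[H^{35},2H^{35}]$, and put
$$F=\lfloor p/H^4\rfloor,\qquad\phi=F/p=\Theta(H^{-4}).$$
Choose an integer multiple $\Phi$ of $1/J$ such that $Y:=pF/\Phi\in[BH,2BH]$. Set $\Phi_v=\Phi$ and $\omega_v=\theta W_v$. The factor $\theta>0$ is fixed at the end, and is small enough that every $\omega_v\le p^{-2}$.

*The coupler.* Fix $u,v$, a strength $\sigma\in[B,3B]$, and a sign. Put
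$$\omega=\min\{\omega_u,\omega_v\},\qquad\gamma=\frac{36\sigma}Y=\Theta(H^{-1}),\qquad\zeta=\frac\phi{4\gamma}=\Theta(H^{-3}),\qquad g=\frac12-\zeta .$$
Create two groups of $p$ agents, each agent with stubbornness $p/(2g\omega)$. Write their states as $F-\omega\alpha_k$ in the first group and $F+1-\omega\beta_l$ in the second. Join agent $k$ of the first group to agent $l$ of the second with threshold $1-\omega t_{kl}$.

Let $r_1,\ldots,r_p$ be equally spaced in $[-3,3]$. Join $u$ to agent $k$ of the first group with threshold $F-\omega_ur_k$, for every $k$. For the sign $+$, join $v$ to the first group in the same way, with thresholds $F-\omega_vr_k$. For the sign $-$, join $v$ to the second group instead, with thresholds $F+1-\omega_vr_l$.

Give each group agent the prejudice for which its nominal position, $F$ or $F+1$, would satisfy (2) if each of its pairs exerted half of its nominal force. The nominal forces have magnitude $1$, $F$, or $F+1$.

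*Equations.* Present edges exert forces no larger than their thresholds. So $\alpha_k,\beta_l=O(1)$, and the normalized force on a main agent is $O(Y)$.

Suppose that $\|\boldsymbol\xi\|_\infty\le2$. Then all pair distances in the coupler are within $O(p^{-2})$ of their nominal values. Let $e_{kl}$ indicate the edges between the groups, and let $e^w_k$ indicate the edge from a main agent $w$ to the $k$th agent of its group. Equation (2) becomes
$$\begin{aligned}\alpha_k&=-\frac gp\sum_l(2e_{kl}-1)+2g\phi\sum_w\big(e_k^w-\tfrac12\big)+O(1/p),\\ \beta_l&=\frac gp\sum_k(2e_{kl}-1)+2g\phi\sum_w\big(e_l^w-\tfrac12\big)+O(1/p).\end{aligned}\tag{9}$$
In each line, $w$ runs over the main agents attached to that group.

It follows that $|\alpha_k|,|\beta_l|\le\frac12-\zeta+\phi+O(1/p)<\frac12$. Also, the weak equilibrium conditions for the pairs between the groups are exactly the conditions on $e_{kl}$ in Lemma 5. That lemma therefore applies, with error $O(H^{-5})$.

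*Each group moves as a unit.* Let $\bar\alpha$ and $\bar\beta$ denote the group means. By (9) and Lemma 5, $(1-g)\alpha_k+g\bar\beta$ has mean absolute value $O(H^{-4})$, and so does $(1-g)\beta_l+g\bar\alpha$. By Markov's inequality, all but an $O(H^{-2})$ fraction of each group lie within $H^{-2}$ of its mean.

For $w\in\{u,v\}$, let $\frac12+m_w$ be the fraction of its $p$ edges that are present, and let $\bar z_w\in\{\bar\alpha,\bar\beta\}$ be the mean of its group. The edge from $u$ to agent $k$ is present if $\xi_u+(\omega/\omega_u)\alpha_k>r_k$, and absent if the reverse inequality holds. The same applies to $v$ and its group. Therefore
$$m_w=\frac16\Big(\xi_w+\frac\omega{\omega_w}\bar z_w\Big)+O(H^{-2}).\tag{10}$$

*The means.* Let $M_1$ and $M_2$ be the sums of $m_w$ over the main agents attached to the first and the second group, respectively. Averaging (9) gives
$$\bar\alpha=-g(\bar\beta-\bar\alpha)+2g\phi M_1+O(H^{-5}),\qquad\bar\beta=g(\bar\beta-\bar\alpha)+2g\phi M_2+O(H^{-5}).$$
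Subtracting yields $\bar\beta-\bar\alpha=(g\phi/\zeta)(M_2-M_1)+O(H^{-2})$. Substituting back,
$$\bar\alpha=\gamma(M_1-M_2)+O(H^{-2}),\qquad\bar\beta=-\gamma(M_1-M_2)+O(H^{-2}).$$
Both means are $O(1/H)$, so (10) gives $m_w=\xi_w/6+O(1/H)$. Hence
$$\bar z_u=\tfrac\gamma6(\xi_u\pm\xi_v)+O(H^{-2}),\qquad\bar z_v=\tfrac\gamma6(\xi_v\pm\xi_u)+O(H^{-2}),$$
where $\pm$ is the sign of the coupler.

The normalized force on $u$ is $Y(\frac12+m_u)+O(Y/F)$. By (10), this equals
$$\frac Y2+\frac Y6\xi_u+\frac\omega{\omega_u}\,\sigma\,(\xi_u\pm\xi_v)+O(B/H).$$
The same formula holds with $u$ and $v$ exchanged.

*Assembly.* For each pair with $A_{uv}\ne0$, use one coupler of sign $-$ and strength $2B$, and one of sign $+$ and strength $2B-A_{uv}/\min\{W_u,W_v\}$. The total coefficient of $\xi_v$ in the normalized force on $u$ is then $-A_{uv}/W_u$. So (7) and (8) hold with $D_0=O(NBH)$. Lemma 4 applies once $\theta$ is small enough.

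Every threshold is within $3\max_v\omega_v$ of one of the positive integers $1$, $F$, $F+1$, $J\Phi$, and $c_v\Phi$. These integers and the number of agents are polynomial and do not depend on $\theta$. Add isolated agents until $n$ exceeds all these integers. Then choose $\theta$, with polynomially many bits, small enough that also $3\max_v\omega_v\le2^{-n}$. ∎

**Remark 2.** The coupler of sign $-$ uses the nominal distances $F$, $1$, and $F+1$, which cannot all be odd. This is the point at which the construction escapes Theorem 2.

### D. Consequences for the Dynamics

With unit stubbornness and $\boldsymbol x^0=\boldsymbol s\in[0,1]^n$, the iterates of (1) stay in $[0,1]^n$. The drift bound of Theorem 1 then guarantees a step of length at most $\eta$ within $O(n^2/\eta^2)$ iterations. The next result shows that this does not translate into fast convergence.

**Corollary 1.** *Consider (1) with $a_i=1$, $m=1$, and $\boldsymbol x^0=\boldsymbol s\in[0,1]^n$, and fix $c>0$. Unless every problem in PLS is solvable in polynomial time, no polynomial in the input size bounds either of the following:*

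1. *the number of times that the network changes;*
2. *the time after which the state stays within $n^{-c}$ of its limit.*

*Proof.* Any $k$ steps can be simulated exactly in time polynomial in $k$ and the input size. By Theorem 1, the trajectory converges. By continuity, any network that occurs infinitely often is a weak equilibrium whose state is the limit. A polynomial bound on the second quantity would therefore solve the approximation problem in Theorem 3(a).

For the first quantity, note that while the network stays equal to $G$, the $l_\infty$-distance to $\boldsymbol x^G$ shrinks by a factor of at most $1-1/(2n)$ per step. If $G$ is not a weak equilibrium, one of its inequalities fails by at least $2^{-k}$, with $k$ polynomial as in Remark 1. The network then changes within polynomially many steps. So a polynomial bound on the number of changes would produce a weak equilibrium in polynomial time. ∎

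## VI. Conclusions

We determined the worst-case complexity of finding an equilibrium in the scalar quadratic case of symmetric state-dependent network dynamics. The problem is PLS-complete, so this single model is as hard as any polynomial local search problem. Hardness can come from heterogeneous thresholds with unit stubbornness, or from heterogeneous stubbornness with bounded thresholds. For a common threshold, and more generally for bounded thresholds close to odd integers, exact equilibria are computable in polynomial time.

Several questions remain open. Our hard instances use a specially chosen social graph, and Corollary 1 is conditional on the hardness of PLS. We do not know the complexity for arbitrary stubbornness when the thresholds are exactly small integers of mixed parity, or when their ratio is bounded by a constant. The case of vector states with a common threshold is also open here, since the bipartite structure used in Theorem 2 fails already in the plane.
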